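# The Price of Weight Sharing in Three-Layer CNNs: Exact Approximation Error via Particles on a Ring

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-layer ReLU CNN of Ergen & Pilanci (2021) is a sum of parallel branches, and its convex program is derived by untying each filter across patches. We ask whether additional branches can make up for weight sharing, as they do in linear networks. We show that they cannot, and we compute the loss exactly. Let each branch have $r$ filters of size $h$ and stride $s>r$, and allow any number of branches and any weights. On long Gaussian signals, the fraction of Hermite degree $p$ that the network misses is the probability that a system of $r$ particles on a ring of $s$ sites reaches position $h$ within $p$ steps. This yields a cutoff at degree $p_*=r(r+1)(h-r)/(s-r)$. The best squared error for a typical ReLU neuron is of order $p_*^{-3/2}$ uniformly in $r,s,h$, and is asymptotic to $\frac23(2\pi p_*)^{-3/2}$ as the overlap grows. With one filter per branch, the same exact formula holds for images of every dimension.

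## 1 Introduction

Sums of parallel branches are a standard way to make network training convex or nearly convex (Zhang et al., 2019). Ergen & Pilanci (2021) apply this idea to three-layer CNNs, in which each branch filters the input once and passes the result through two ReLU layers. Since the number of branches is unrestricted, one might expect the architecture to affect only the norm of a function, and not whether it can be approximated. We show that weight sharing also imposes a hard constraint, and we determine its size.

Earlier work gives qualitative results. Deep CNNs with stride one are universal (Zhou, 2020), while weight sharing destroys universality in some pooled architectures (Cohen & Shashua, 2016). Ridge functions with restricted directions are dense exactly when no nonzero form vanishes on those directions (Lin & Pinkus, 1993), a criterion that Pacini et al. (2025) apply to equivariant networks. In our case the directions are the functions computed by a linear CNN (Kohn et al., 2022). For one filter, Shahverdi (2024) gives equations for this set, and Conner et al. (2023) find its ideal in a case corresponding to two patches. To obtain an approximation error, one has to count the vanishing forms in every degree. We do so for any number of filters and any overlap.

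**A four-pixel example:** Let the rows of a $2\times2$ standard Gaussian matrix $X$ be two disjoint patches. A branch with filter $u$ is a function of $Xu$, and $\mathbb E[\det X\mid Xu]=0$. Hence every sum of branches is orthogonal to $\det X$. Equivalently, it is orthogonal to the first obstruction coming from the ultrahyperbolic equation of John (1938).

**Our contributions:**

- We give an exact formula for the error of approximating a typical neuron, for every activation, stride, filter size and number of filters per branch (Theorem 2.1).
- We locate a sharp cutoff in the degree, and find the ReLU error up to absolute constants in all regimes (Theorem 2.2).
- We extend the formula to images when $r=1$, and its order of magnitude when $r\le s/2$ (Theorem 3.1).

**Table 1:** Best squared error for a typical ReLU neuron, with unlimited branches.

| Architecture | Error |
|---|---|
| Untied filters, or signals with $r\ge s$ | $0$ |
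| Signals or images, $r=1$ | exact formula, of order $\big((s-1)/(h-1)\big)^{3/2}$ |
| Signals, $r<s$ | exact formula, of order $p_*^{-3/2}$ |
| Images, $r\le s/2$ | of order $r^{-3}(s/h)^{3/2}$ |

**Notation and preliminaries:** Fix a filter size $h$, a stride $s\le h$ and a number of patches $K$, and put $d=s(K-1)+h$. The patches of $x\in\mathbb R^d$ are $x_{(k)}=(x_{sk},\dots,x_{sk+h-1})$ for $0\le k<K$. We study the networks

$$
f(x)=\sum_{j=1}^m\alpha_j\Big(\sum_{l=1}^r\sum_{k=0}^{K-1}w_{jlk}\,\big(x_{(k)}^Tu_{jl}+b_{jl}\big)_++b_j\Big)_+ . \tag{1}
$$

Let $\gamma$ be the standard Gaussian measure. Let $\mathcal F$ be the closure in $L^2(\gamma)$ of all networks (1), over all $m$ and all weights.

We write $\mathrm{Sym}^p$ for the symmetric $p$-tensors on $\mathbb R^d$, identify them with forms of degree $p$, and set $D_p=\dim\mathrm{Sym}^p$. The Hermite expansion is the isometry $H:\bigoplus_p\mathrm{Sym}^p\to L^2(\gamma)$ with $H(v^{\otimes p})=\mathrm{He}_p(v^Tx)/\sqrt{p!}$ for unit $v$. An activation is any function $\sigma=\sum_p\sigma_p\mathrm{He}_p/\sqrt{p!}$ with $\sum_p\sigma_p^2<\infty$.

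**Prior work (Ergen & Pilanci, 2021):** Their three-layer model is (1) with $r=1$ and no biases, so our lower bounds on the error apply to it. The proof of their Theorem 4.1 replaces the vectors $w_ku$ of a branch by unrelated vectors $q_k$. In a linear network this step only changes a nuclear norm into a Frobenius norm, because every matrix is a sum of rank-one matrices. Appendix A.5 shows that the step is also a strict relaxation for their three-layer problem. Our question is how much the function class changes.

### 1.1 End-to-end filters

Without its inner ReLU, a branch applies to $x$ a vector from the set

$$
\mathcal V=\Big\{c\in\mathbb R^d:\ c_n=\sum_{l=1}^r\ \sum_{sk+a=n}w_{lk}u_{la}\ \text{ for some }w\in\mathbb R^{r\times K},\ u\in\mathbb R^{r\times h}\Big\}. \tag{2}
$$

Put $W_p=\operatorname{span}\{c^{\otimes p}:c\in\mathcal V\}$. Then $W_p^\perp$ consists of the forms of degree $p$ that vanish on $\mathcal V$. The next lemma is a Gaussian version of the argument of Lin & Pinkus (1993), and is proved in Appendix A.1.

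**Lemma 1.1.** *We have $\mathcal F=H(\bigoplus_pW_p)$. Moreover, for any $u_1,\dots,u_r$, the space $\mathcal F$ contains every square-integrable function of the feature maps $(x_{(k)}^Tu_l)_{k,l}$.*

Thus deeper or wider layers above the convolution do not enlarge $\mathcal F$. With untied filters, $\mathcal V$ becomes $\mathbb R^d$ and the network is universal.

### 1.2 Particles on a ring

Let $r<s$. Place $r$ particles at the integers $0,\dots,r-1$, and draw independent uniform letters $\xi_1,\xi_2,\ldots\in\mathbb Z/s\mathbb Z$. At step $j$, the particle that can reach a site congruent to $\xi_j$ by the shortest move to the right makes that move. The move may have length zero. Define

$$
\tau=\min\{p:\text{some particle is at a position}\ge h\text{ after step }p\}.
$$

Modulo $s$, this is the discrete Hammersley process on a ring (Aldous & Diaconis, 1995; Ferrari & Martin, 2006).

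Label the positions $y_0<\dots<y_{r-1}$ and extend them by $y_{l+r}=y_l+s$. One step is then the simultaneous update

$$
y_l\ \leftarrow\ \max\big\{y_l,\ \max\{a<y_{l+1}:a\equiv\xi_j\}\big\}, \tag{3}
$$

which preserves the strict order. We call particle $l$ *chosen* at step $j$ if $[y_l,y_{l+1})$ contains an integer congruent to $\xi_j$ just before that step.

**Remark 1.1.** For $r=1$ the moves $\zeta_j$ are independent and uniform on $\{0,\dots,s-1\}$. Hence $\mathbb P(\tau\le p)=\mathbb P(\zeta_1+\dots+\zeta_p\ge h)$.

## 2 Three-layer CNNs on signals

### 2.1 The exact error

**Theorem 2.1.** *Let $1\le r<s\le h$, let $\sigma$ be an activation, and let $v$ be uniform on the unit sphere of $\mathbb R^d$. As $K\to\infty$,*

$$
\min_{f\in\mathcal F}\ \mathbb E_{x\sim\gamma}\big(\sigma(v^Tx)-f(x)\big)^2\ \longrightarrow\ \mathcal E_\sigma(r,s,h):=\sum_{p\ge0}\sigma_p^2\ \mathbb P(\tau\le p) \tag{4}
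$$

*in probability.*

We prove this in Section 4. The remaining proofs are in the Appendix.

### 2.2 The cutoff degree

Define

$$
\rho=\frac{h-r}{s-r},\qquad p_*=r(r+1)\rho .
$$

When $r\le s/2$, the ratio $\rho$ is within a factor two of $h/s$, the average number of patches that contain a pixel.

**Theorem 2.2.** *(a) There is an absolute constant $C$ such that, for all $1\le r<s\le h$,*

$$
C^{-1}p_*^{-3/2}\le\mathcal E_{\mathrm{ReLU}}(r,s,h)\le Cp_*^{-3/2}.
$$

*(b) Along any sequence of triples $(r,s,h)$ with $\rho\to\infty$, we have $\tau/p_*\to1$ in probability, and*

$$
\mathcal E_{\mathrm{ReLU}}(r,s,h)\sim\tfrac23\,(2\pi p_*)^{-3/2}.
$$

In the regime of part (b), a typical Hermite neuron of degree below $(1-\varepsilon)p_*$ is approximated with vanishing error. One of degree above $(1+\varepsilon)p_*$ is asymptotically orthogonal to every network.

**Interpreting the rate:** The cutoff is linear in the filter size and quadratic in the number of filters. For $r\le s/2$, a branch with $rh$ filter weights reaches a degree of order $r\cdot rh/s$. At a fixed number of weights, several short filters are therefore better than one long filter.

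The proof also describes the constraint at finite $K$. Set $c_n=0$ for $n\notin[0,d)$. For $T\ge1$, consider the Sylvester-type matrix

$$
M_T(c)=(c_{sk+a})_{k\in\mathbb Z,\ h-s\le a<sT}.
$$

Let $\mathcal Q$ be the set of minors of order $rT+1$ of $M_T$, over all $T\ge1$.

**Proposition 2.1.** *A function $f\in L^2(\gamma)$ belongs to $\mathcal F$ if and only if $Q(\partial)f=0$, in the sense of distributions, for every $Q\in\mathcal Q$. If $r\ge s$, then $\mathcal F=L^2(\gamma)$. If $r<s$, then $\mathcal F$ contains all polynomials of degree at most $r\lfloor\rho\rfloor$.*

**Remark 2.1.** The degree $r\lfloor\rho\rfloor$ guaranteed for all targets is smaller than $p_*$ by a factor of about $r+1$. For $r=1$ the two are comparable, so the upper bound of Theorem 2.2(a) holds, with another absolute constant, for every unit vector $v$ and every $K$.

## 3 Three-layer CNNs on images

Now let the input have $s$ channels on the torus $(\mathbb Z/L\mathbb Z)^\nu$. Let the filters have side $q$ and stride one, so that each has $h=sq^\nu$ weights. A stride that divides the filter side and $L$ reduces to this case by regrouping pixels into channels. Define $\mathcal F$ as before.

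**Theorem 3.1.** *Let $1\le r<s$. As $L\to\infty$, the left side of (4) converges in probability to a constant $\mathcal E^{\mathrm{im}}_\sigma\le\mathcal E_\sigma(r,s,h)$. Moreover:*

*(a) If $r=1$, then $\mathcal E^{\mathrm{im}}_\sigma=\mathcal E_\sigma(1,s,h)$.*

*(b) If $r\le s/2$, then $C^{-1}p_*^{-3/2}\le\mathcal E^{\mathrm{im}}_{\mathrm{ReLU}}\le Cp_*^{-3/2}$ for an absolute constant $C$.*

With one filter per branch, the error therefore depends only on the number of channels and the number of filter weights.

## 4 Proof of the main result (Theorem 2.1)

We compute $\dim W_p$ exactly, translate the count into the particle system, and then average over $v$.

### 4.1 A monomial basis

Let $G=\{0,\dots,K-1\}\times\{0,\dots,h-1\}$. A point $(k,a)\in G$ *covers* the pixel $sk+a$. A *path* is a subset of $G$ that is totally ordered coordinatewise. A set of pixels is *admissible* if it is covered by $r$ paths. A monomial $c_{n_1}\cdots c_{n_p}$ is admissible if $\{n_1,\dots,n_p\}$ is.

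**Lemma 4.1.** *For all $r,K\ge1$ and $h\ge s$, the admissible monomials form a basis of the polynomial functions on $\mathcal V$, and $\mathcal Q$ generates the vanishing ideal of $\mathcal V$. In particular, $\dim W_p$ is the number of admissible monomials of degree $p$.*

For $h=s$ this is the description of determinantal rings due to Sturmfels (1990). We adapt the chain and antichain method of Sturmfels & Sullivant (2006) to the cylinder created by the overlap.

*Proof.* Give the monomial $c_{n_1}\cdots c_{n_p}$ the weight $\sum_jn_j^2$.

*Step 1: the minors vanish on $\mathcal V$.* Extend $w$ and $u$ by zero. By (2),

$$
c_{sk+a}=\sum_{l=1}^r\sum_{t\in\mathbb Z}w_{l,k+t}\,u_{l,a-st}.
$$

If $h-s\le a<sT$, then $0\le a-st<h$ forces $0\le t<T$. Thus $M_T(c)$ is a sum of $rT$ matrices of rank at most one.

*Step 2: admissible monomials are independent on $\mathcal V$.* Let $\mu=\prod_jc_{n_j}$ be admissible. Write $n_j=sk_j+a_j$ and choose labels $l_j\in\{1,\dots,r\}$ so that the points $(k_j,a_j)$ with a common label lie on a path. For a polynomial $Q$, let $\ell_\mu(Q)$ be the coefficient of $\prod_jw_{l_jk_j}u_{l_ja_j}$ after substituting (2) into $Q$.

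A monomial $\mu'$ has $\ell_\mu(\mu')\ne0$ exactly when $\mu'=\prod_jc_{sk_j+a_{\pi(j)}}$ for a permutation $\pi$ that preserves labels. Its weight is a constant plus $2s\sum_jk_ja_{\pi(j)}$. Exchanging a strictly discordant pair within a label increases this sum. So the sum is maximal only when the pairs within each label are matched in sorted order, and this gives $\mu'=\mu$.

Hence $\ell_\mu(\mu)\ne0$, while $\ell_\mu$ kills every other monomial of equal or greater weight. A nontrivial relation among admissible monomials is now impossible: apply $\ell_\mu$ for a lightest $\mu$ that occurs in it.

*Step 3: an inadmissible set $S$ contains a diagonal of a minor.* Let $\Lambda=\{(k,a)\in\mathbb Z^2:sk+a\in S\}$. Write $(k,a)\prec(k',a')$ if $k>k'$ and $a<a'$. The shift $\theta(k,a)=(k-1,a+s)$ preserves $\Lambda$ and $\prec$, and its orbits correspond to the pixels of $S$.

For $P=(k,a)$, we have $\theta^{-t}P\in G$ exactly when $t^-(P)\le t\le t^+(P)$, where

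$$
t^-(P)=\max\Big\{-k,\Big\lceil\frac{a-h+1}{s}\Big\rceil\Big\},\qquad t^+(P)=\min\Big\{K-1-k,\Big\lfloor\frac as\Big\rfloor\Big\}.
$$

Both quantities increase by one under $\theta$. Call a sequence $P_1\prec\dots\prec P_N$ in $\Lambda$ *overfull* if $N>rT$, where $T=t^+(P_N)-t^-(P_1)+1$.

Suppose that no sequence is overfull. As in the proof of Mirsky's theorem (Mirsky, 1971), define the level

$$
\lambda(P)=\max\{r\,t^-(P_1)+N-1:\ P_1\prec\dots\prec P_N=P\}.
$$

Then $rt^-(P)\le\lambda(P)\le rt^+(P)+r-1$. Also $\lambda(\theta P)=\lambda(P)+r$, and $\lambda$ is strictly increasing along $\prec$. Every orbit therefore contains a point with $0\le\lambda<r$. Such a point has $t^-\le0\le t^+$, so it lies in $G$. Each of these $r$ level sets is a path, because it has no $\prec$-comparable pair. This makes $S$ admissible, a contradiction.

Take a shortest overfull sequence, with $P_i=(k_i,a_i)$. We claim that its pixels are distinct. If $P_j=\theta^tP_i$ with $i<j$, then $t=k_i-k_j\ge j-i$. The sequence

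$$
P_1,\dots,P_i,\ \theta^{-t}P_{j+1},\dots,\theta^{-t}P_N
$$

lowers $N$ by $j-i$ and lowers $T$ by $t$. It is shorter and still overfull, which proves the claim.

Every point of $\Lambda$ has $0\le sk+a<d$, and therefore $t^+\ge-k$ and $t^-\le K-1-k$. If $t^-(P_1)=-k_1$ or $t^+(P_N)=K-1-k_N$, it follows that $T\ge k_1-k_N+1\ge N$, which is impossible. Thus

$$
t^-(P_1)=\lceil(a_1-h+1)/s\rceil,\qquad t^+(P_N)=\lfloor a_N/s\rfloor .
$$

Shift the sequence so that $t^-(P_1)=0$. Then $h-s\le a_1<\dots<a_N<sT$, and in particular $T\ge1$.

The first $rT+1$ points select the rows and columns of a minor of $M_T$. Their product is a squarefree monomial in the variables of $S$. The rows strictly decrease and the columns strictly increase, so by the rearrangement inequality this product is the unique lightest term of the minor.

*Step 4: conclusion.* By Step 3, every inadmissible monomial is congruent modulo $\mathcal Q$ to a combination of heavier monomials of the same degree. There are finitely many monomials of each degree, so the admissible ones span modulo $\mathcal Q$. Steps 1 and 2 complete the proof. ∎

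### 4.2 From paths to particles

An *obstruction* for a word $\xi_1,\dots,\xi_p$ consists of an integer $T\ge1$, times $j_1>\dots>j_{rT+1}$, and integers

$$
h-s\le a_1<\dots<a_{rT+1}<sT\qquad\text{with }a_i\equiv\xi_{j_i}\pmod s .
$$

**Lemma 4.2.** *For $r<s\le h$, the following are equivalent.*

1. *We have $\tau>p$.*
2. *There are integers $\eta_j\in[0,h)$ with $\eta_j\equiv\xi_j$ such that $\eta_1,\dots,\eta_p$ is a union of $r$ nondecreasing subsequences.*
3. *The word has no obstruction.*

*Proof.* (1 ⇒ 2) Let $\eta_j$ be the new position of the particle among $0,\dots,r-1$ that is chosen at step $j$.

(2 ⇒ 3) Given an obstruction, write $a_i=\eta_{j_i}+st_i$. Then $0\le t_i<T$. Among the $rT+1$ indices, some $i<i'$ share both the value $t_i$ and the subsequence. They satisfy $j_i>j_{i'}$ and $\eta_{j_i}<\eta_{j_{i'}}$, a contradiction.

(3 ⇒ 1) Suppose that particle $r-1$ moves to $a_1\ge h$ at a time $j_1\le p$. We trace this move backwards. Assume that particle $r-2+i$ is chosen at time $j_i$ and lands at $a_i$. Just before that step, particle $r-1+i$ stands to the right of $a_i$. If it was chosen earlier, let $j_{i+1}<j_i$ be the last such time, and let $a_{i+1}>a_i$ be its position.

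The construction stops at some $N$ for which particle $r-1+N$ is still at its initial position. Write $r-1+N=r(T+1)+e$ with $T\ge0$ and $0\le e<r$. That initial position is $s(T+1)+e$, and $N-e=rT+1$. Hence

$$
h\le a_1<\dots<a_{rT+1}\le a_N-e<s(T+1).
$$

Since $h\ge s$, we have $T\ge1$. Subtracting $s$ from each $a_i$ gives an obstruction. ∎

Fix $p$ and choose a monomial of degree $p$ uniformly at random. With probability tending to one as $K\to\infty$, its pixels $n_1<\dots<n_p$ are at distance at least $h$ from each other and from both ends. Their residues modulo $s$ are asymptotically independent and uniform.

For such pixels, every $\eta_j\in[0,h)$ congruent to $n_j$ gives a point $((n_j-\eta_j)/s,\eta_j)\in G$, and the first coordinates strictly increase with $j$. The monomial is therefore admissible exactly when its residues satisfy condition 2. By Lemmas 4.1 and 4.2,

$$
\dim W_p/D_p\ \longrightarrow\ \mathbb P(\tau>p). \tag{5}
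$$

### 4.3 Averaging over the neuron

Let $\Pi_p$ be the orthogonal projection onto $W_p$. By Lemma 1.1, the left side of (4) equals

$$
\sum_p\sigma_p^2\big(1-\|\Pi_pv^{\otimes p}\|^2\big). \tag{6}
$$

The operator $A=\mathbb E[v^{\otimes p}(v^{\otimes p})^T]$ on $\mathrm{Sym}^p$ is positive semidefinite with trace one. By Wick's formula, it acts on traceless tensors as the scalar

$$
\frac{p!}{d(d+2)\cdots(d+2p-2)}=\frac{1+o(1)}{D_p}.
$$

The traceless tensors have dimension $(1-o(1))D_p$, so $A$ has trace $o(1)$ on their orthogonal complement. Consequently

$$
\mathbb E\|\Pi_pv^{\otimes p}\|^2=\operatorname{tr}(\Pi_pA)=\dim W_p/D_p+o(1).
$$

The map $v\mapsto\|\Pi_pv^{\otimes p}\|^2$ is $2p$-Lipschitz on the sphere, so its variance is $O(p^2/d)$ by the Poincaré inequality. By (5), the $p$-th term of (6) converges in $L^1$ to $\sigma_p^2\,\mathbb P(\tau\le p)$. The terms are dominated by the summable sequence $\sigma_p^2$, which proves Theorem 2.1. ∎

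## 5 Numerical examples

The following values are evaluations of (4), not training experiments. For ReLU, the generating function of the $\sigma_p^2$ is the arc-cosine kernel (Cho & Saul, 2009),

$$
\kappa(t)=\sum_p\sigma_p^2t^p=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}. \tag{7}
$$

For $r=1$ and $s=2$, the sum in Remark 1.1 is binomial. The error is then a Taylor remainder:

$$
\mathcal E_{\mathrm{ReLU}}(1,2,h)=\kappa(1)-\sum_{i<h}\frac{\kappa^{(i)}(1/2)}{2^i\,i!}.
$$

For example, $\mathcal E_{\mathrm{ReLU}}(1,2,2)=\frac16-\frac{\sqrt3}{4\pi}$.

| $h$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Exact error | 0.0288 | 0.00586 | 0.00331 | 0.00203 |
| $\frac23(2\pi p_*)^{-3/2}$ | 0.0150 | 0.00529 | 0.00288 | 0.00187 |

For large disjoint patches, that is, $r=1$ and $h=s\to\infty$, the error tends to $\sum_p\sigma_p^2(1-1/p!)\approx0.0508$. The best affine function has error $\frac14-\frac1{2\pi}\approx0.0908$. In this regime, arbitrarily many branches recover less than half of the nonlinear part of a single neuron.

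## 6 Concluding remarks

Once a second ReLU follows the convolution, weight sharing restricts the function class as well as the regularizer, and the restriction is measured exactly by the exit time $\tau$. Our formulas concern Gaussian inputs in the limit of many patches. They are equalities for networks with biases and lower bounds for networks without them. For images with $r\ge2$ we have not determined the exact limit, and when in addition $r>s/2$ we have only the upper bound on the error.

## References

- D. Aldous and P. Diaconis. Hammersley's interacting particle process and longest increasing subsequences. *Probab. Theory Related Fields* 103, 1995.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- N. Cohen and A. Shashua. Convolutional rectifier networks as generalized tensor decompositions. *ICML*, 2016.
- A. Conner, M. Michałek, M. Schindler and B. Szendrői. Polynomial systems admitting a simultaneous solution. arXiv:2306.02085, 2023.
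- H. Derksen. Hilbert series of subspace arrangements. *J. Pure Appl. Algebra* 209, 2007.
- T. Ergen and M. Pilanci. Implicit convex regularizers of CNN architectures: convex optimization of two- and three-layer networks in polynomial time. *ICLR*, 2021. arXiv:2006.14798.
- P. Ferrari and J. Martin. Multi-class processes, dual points and M/M/1 queues. *Markov Process. Related Fields* 12, 2006.
- F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4, 1938.
- K. Kohn, T. Merkh, G. Montúfar and M. Trager. Geometry of linear convolutional networks. *SIAM J. Appl. Algebra Geom.* 6, 2022.
- V. Lin and A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory* 75, 1993.
- L. Mirsky. A dual of Dilworth's decomposition theorem. *Amer. Math. Monthly* 78, 1971.
- M. Pacini, G. Santin, B. Lepri and S. Trivedi. On universality classes of equivariant networks. arXiv:2506.02293, 2025.
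- V. Shahverdi. Algebraic complexity and neurovariety of linear convolutional networks. arXiv:2401.16613, 2024.
- B. Sturmfels. Gröbner bases and Stanley decompositions of determinantal rings. *Math. Z.* 205, 1990.
- B. Sturmfels and S. Sullivant. Combinatorial secant varieties. *Pure Appl. Math. Q.* 2, 2006.
- H. Zhang, J. Shao and R. Salakhutdinov. Deep neural networks with multi-branch architectures are intrinsically less non-convex. *AISTATS*, 2019.
- D.-X. Zhou. Universality of deep convolutional neural networks. *Appl. Comput. Harmon. Anal.* 48, 2020.

## A Appendix

### A.1 Proof of Lemma 1.1

For filters $u=(u_1,\dots,u_r)$, let $E_u\subseteq\mathcal V$ be the span of their $rK$ shifts. A function of the feature maps depends only on the projection of $x$ onto $E_u$. Its Hermite components therefore lie in $\mathrm{Sym}^p(E_u)\subseteq W_p$. This applies in particular to each branch of (1), so $\mathcal F\subseteq H(\bigoplus_pW_p)$.

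Conversely, $(t+b)_+-b\to t$ in Gaussian $L^2$ as $b\to\infty$. The outer bias can absorb the constants, so $(c^Tx+b)_+\in\mathcal F$ for all $c\in\mathcal V$ and $b\in\mathbb R$. Second differences in $b$ give the hat functions of $c^Tx$. Their span is dense among the square-integrable functions of $c^Tx$, and hence $H(c^{\otimes p})\in\mathcal F$. ∎

### A.2 Proof of Theorem 2.2

Expanding (7) gives $\sigma_p^2=((p-3)!!)^2/(2\pi\,p!)$ for even $p\ge2$, and $\sigma_p=0$ for odd $p\ge3$. By Stirling's formula,

$$
R(p):=\sum_{i\ge p}\sigma_i^2\sim\tfrac23(2\pi p)^{-3/2}. \tag{8}
$$

By (4), $\mathcal E_{\mathrm{ReLU}}=\mathbb E R(\tau)$.

**Lower tail.** An obstruction requires $rT+1\le s(T+1)-h$, which is equivalent to $T\ge\lfloor\rho\rfloor$. For such $T$ we have $r^2T\ge p_*/4$. With $N=rT+1$, the expected number of obstructions with parameter $T$ is at most

$$
\binom pN\binom{sT}Ns^{-N}\le\Big(\frac{e^2pT}{N^2}\Big)^N\le\Big(\frac{30p}{p_*}\Big)^N.
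$$

The exponents $N$ are distinct and at least two. Summing over them and using Lemma 4.2,

$$
\mathbb P(\tau\le tp_*)\le(60t)^2\qquad(t>0). \tag{9}
$$

Hence $(p_*/\tau)^{3/2}$ is uniformly integrable over all triples $(r,s,h)$. With (8), this gives the upper bound in (a).

**Mean.** Let $S_p$ be the total displacement of the $r$ particles after $p$ steps. The gaps $g_l=y_{l+1}-y_l-1$, for $0\le l<r$, sum to $s-r$. From any configuration, the next move has mean

$$
\frac1s\sum_l\frac{g_l(g_l+1)}2\ \ge\ \frac{s-r}{2r}.
$$

Before time $\tau$ we have $S_p\le r(h-r)$, and one move adds at most $s-r$. Optional stopping gives $\mathbb E\tau\le2r^2\rho+2r\le2p_*$. By Jensen's inequality, $\mathbb E\tau^{-3/2}\ge(2p_*)^{-3/2}$, which completes (a).

**Stationary speed.** The occupied residues form a Markov chain on the $r$-subsets of $\mathbb Z/s\mathbb Z$. A transition into a given subset is specified by the particle that was chosen and by its former site, which may be anywhere after the preceding particle and up to its present site. There are $s$ such choices in total. So the chain is doubly stochastic, and the uniform law is stationary.

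A move has length at least $i$ exactly when the $i$ sites ending at $\xi_j$ are empty. The stationary mean of a move is thus

$$
\sum_{i\ge1}\binom{s-i}r\Big/\binom sr=\frac{s-r}{r+1}.
$$

**Concentration.** Let $m_p(y)$ be the expectation of $y_0+\dots+y_{r-1}$ after $p$ steps from a configuration $y$. By (3), $m_p$ is nondecreasing in $y$. Translating all particles by one adds $r$ to $m_p$, since the letters are uniform. Replacing $(y_l)_l$ by $(y_{l+1})_l$ adds $s$.

Every configuration with $y_0=0$ satisfies $l\le y_l\le l+s-r$ for $0\le l<r$. Its value of $m_p$ therefore exceeds that of the initial configuration by an amount in $[0,r(s-r)]$, for every $p\ge0$. By translation invariance, the expected displacement from any configuration differs from $\mathbb ES_p$ by at most $r(s-r)$. Put $Z_p=S_p/(r(s-r))$. Averaging over the stationary law gives

$$
|\mathbb EZ_p-\rho p/p_*|\le1 .
$$

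One step takes $y$ to some $y'$ with $y_l\le y'_l\le y_{l+1}-1$. Hence $0\le m_t(y')-m_t(y)\le s-r$ for every $t$. Conditionally on the past, each increment of the Doob martingale of $S_p$ lies in an interval of length $s-r$, so

$$
\operatorname{Var}Z_p\le\frac p{4r^2}\le\frac{\rho p}{2p_*}.
$$

If $\tau>p$, then $Z_p\le\rho$. If $\tau\le p$, then $y_l\ge y_{r-1}-s+l+1>h-s+l$ for $0\le l<r$, and so $Z_p>\rho-1$. Chebyshev's inequality at $p=\lfloor(1\pm\varepsilon)p_*\rfloor$ now shows that $\tau/p_*\to1$ in probability as $\rho\to\infty$. Together with (8) and (9), this proves (b). ∎

### A.3 Proof of Proposition 2.1

For $c\in\mathcal V$ and $Q\in\mathcal Q$ of degree $N$, we have $Q(\partial)g(c^Tx)=Q(c)g^{(N)}(c^Tx)=0$ for every polynomial $g$. These equations pass to limits in $L^2(\gamma)$, so by Lemma 1.1 they hold on $\mathcal F$.

Conversely, suppose that $f$ satisfies the equations, and let $P\in W_p^\perp$. By Lemma 4.1, $P(\partial)f=0$. If $\varphi$ is the Gaussian density, then

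$$
H(P)\varphi=(-1)^pP(\partial)\varphi/\sqrt{p!}.
$$

Integration by parts gives $f\perp H(P)$. It is justified by smooth cutoffs, since $f\varphi$ times any polynomial is integrable. Thus $f\in\mathcal F$.

Finally, $M_T$ has $s(T+1)-h\le sT$ columns. If $r\ge s$, it has no minor of order $rT+1$. If $r<s$, such a minor requires $T\ge\lfloor\rho\rfloor$, so its degree exceeds $r\lfloor\rho\rfloor$. ∎

### A.4 Proof of Theorem 3.1

Lemma 1.1 and Section 4.3 do not use the geometry of the patches. It therefore suffices to study $\dim W_p/D_p$.

**Fourier decomposition.** The complexified input space is a direct sum of copies of $\mathbb C^s$, indexed by the $\nu$-tuples $z$ of $L$-th roots of unity. The span $E_u$ of the shifted filters splits accordingly. Its component at $z$ is spanned by the vectors

$$
\hat u_l(z)=\sum_{\alpha\in\{0,\dots,q-1\}^\nu}u_{l\alpha}z^\alpha\in\mathbb C^s .
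$$

Thus $W_p=\sum_u\mathrm{Sym}^p(E_u)$ splits over multisets of $p$ frequencies. For distinct $z_1,\dots,z_p$, the summand is

$$
V(z_1,\dots,z_p)=\operatorname{span}\{\hat u_{l_1}(z_1)\otimes\dots\otimes\hat u_{l_p}(z_p):\ u,\ l_1,\dots,l_p\}\subseteq(\mathbb C^s)^{\otimes p}.
$$

Expand these tensors in monomials of the $rh$ filter weights. This shows that $\dim V$ is the rank of a matrix whose entries are polynomials in $z_1,\dots,z_p$, and which has at most $r^p\binom{p+rh}p$ columns. Let $N_p$ be its maximal rank over complex arguments. A fixed nonzero polynomial vanishes on only an $O(1/L)$ fraction of the tuples of roots of unity. Hence

$$
\dim W_p/D_p\to N_p/s^p,\qquad\mathcal E^{\mathrm{im}}_\sigma=\sum_p\sigma_p^2\,(1-N_p/s^p).
$$

**Comparison with signals.** Let $N_p'$ be the same maximal rank for a one-dimensional filter with $B=q^\nu$ taps. After interleaving the channels, this is the circular version of the model of Section 2, with stride $s$ and filter size $h$. The circular and noncircular sets $\mathcal V$ have the same projection onto the coordinates at distance at least $h$ from the ends. Monomials involving any other coordinate form a vanishing fraction of all monomials. So (5) gives $N_p'=s^p\,\mathbb P(\tau>p)$.

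The substitution $z_j=(t_j,t_j^q,\dots,t_j^{q^{\nu-1}})$ turns the $\nu$-dimensional matrix into the one-dimensional one. Therefore $N_p\ge N_p'$, which proves $\mathcal E^{\mathrm{im}}_\sigma\le\mathcal E_\sigma(r,s,h)$.

**Part (a).** We use the following theorem of Derksen (2007). Let $I_1,\dots,I_p$ be ideals generated by linear forms in $\mathbb C[u_1,\dots,u_h]$. Then the Hilbert function of the product $I_1\cdots I_p$ depends only on the dimensions of the spaces of linear forms in $\sum_{j\in J}I_j$, for $J\subseteq\{1,\dots,p\}$.

For $r=1$, let $I_j$ be generated by the $s$ coordinates of $\hat u(z_j)$, viewed as linear forms in $u$. Since row rank equals column rank, $\dim V$ is the dimension of the degree-$p$ part of $I_1\cdots I_p$.

The $B$ monomials $z^\alpha$ are linearly independent functions, so evaluation at $|J|$ generic points has rank $\min(|J|,B)$. Hence $\sum_{j\in J}I_j$ contains exactly $s\min(|J|,B)$ independent linear forms. This number is the same in one dimension and in $\nu$ dimensions, and therefore $N_p=N_p'$.

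**Part (b).** Put $t=3r/(2s)\le3/4$. We use $\binom{p+rh}pt^p(1-t)^{rh}\le1$ and $-\log(1-t)\le4t$ to obtain

$$
\frac{N_p}{s^p}\le\Big(\frac rs\Big)^p\binom{p+rh}p\le\Big(\frac23\Big)^pe^{6r^2h/s}.
$$

Since $r^2h/s\le p_*$, this is at most $1/2$ for all $p\ge20p_*$. Thus $\mathcal E^{\mathrm{im}}_{\mathrm{ReLU}}\ge\frac12R(\lceil20p_*\rceil)$, and (8) gives the lower bound. The upper bound follows from Theorem 2.2(a). ∎

### A.5 Untying the filter is a strict relaxation

Consider the three-layer training problem of Ergen & Pilanci (2021) with $h=s=K=2$ and $\beta=1/2$. Take the two samples $(1,0,0,0)$ and $(0,0,0,1)$, both with label $1$.

A branch with $\|u\|_2\le1$ has outputs $\alpha(w_0(u_0)_+)_+$ and $\alpha(w_1(u_1)_+)_+$. Their $\ell_1$ norm is at most $|\alpha|\|w\|_2\le(\alpha^2+\|w\|_2^2)/2$. For any number of branches, the training objective is therefore at least

$$
\min_{z\in\mathbb R^2}\ \tfrac12\|z-(1,1)\|_2^2+\tfrac12\|z\|_1=\tfrac34 .
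$$

In the convex program of their Theorem 4.1, use the activation pattern of $u=w=(1,1)$ and a single block with columns $(\frac12,0)$ and $(0,\frac12)$. This point is feasible, and its objective is $\frac14+\frac{\sqrt2}4<\frac34$. So that program, as printed, is not equivalent to the problem with shared weights. None of our proofs relies on it.
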